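# Universal Forecasting with Bounded Classical or Quantum Memory

Claude

*Autonomous unpublished manuscript*

A universal forecasting algorithm predicts the bits of a string of length $n$ almost as well as every fast forecasting system with a description of $\alpha$ bits. We ask what remains possible when only $S$ bits or qubits are carried from one step to the next. Let the rival systems have a sufficiently large polynomial running time and $s$ bits of working memory, where $\log^3 n\ll s\ll\alpha\ll S\ll n$. Then the minimax excess logarithmic loss is $(1+o(1))\,n\alpha/S$, and the minimax excess in the expected number of wrong guesses is $(1+o(1))\,n\sqrt{\alpha\ln 2/(2S)}$. Both values are attained by storing raw data and starting afresh whenever the memory is full. The lower bounds rest on no unproved assumptions and hold for randomized and quantum forecasters with unlimited time. The same method gives an explicit problem of learning from polynomially many independent classical observations that needs a nearly quadratic number of qubits.

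## 1. Notation and Conventions

We write $\mathbb B=\{0,1\}$. The prefix of length $i$ of $x=x_0\cdots x_{n-1}$ is $x^i$, and $\oplus$ is bitwise addition modulo 2. The base of $\log$ is 2. The relation $u\ll v$ means that $u/v\to0$ as $n\to\infty$. Throughout,
$$\ell=\lceil\log^3 n\rceil .$$

A *register of size $S$* consists of $S$ qubits. Its states are density matrices of order $2^S$, and it is acted on by quantum channels. A reader interested only in classical memory may take all matrices to be diagonal and all channels to be stochastic maps.

A *test with memory $S$* reads a sequence of symbols (bits or blocks of bits) once. On reading the symbol $z$ in position $j$, it applies to a register of size $S$ a channel that depends arbitrarily on $j$ and $z$. At the end it measures the register and accepts or rejects. Time and scratch space within a step are unlimited. The *advantage* of a test between two random sequences is the absolute difference of its two acceptance probabilities.

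For a Hermitian matrix $X$ put $\|X\|_p=(\operatorname{Tr}|X|^p)^{1/p}$. For a function $F$ from a finite probability space to Hermitian matrices put $\|F\|_{L_p}=(\mathbb E\operatorname{Tr}|F|^p)^{1/p}$. When $1/p+1/q=1$, the norms $L_p$ and $L_q$ are dual under the pairing $\mathbb E\operatorname{Tr}(FG)$.

## 2. Probabilistic Forecasting

We use the setting of Vovk (1992). A *forecasting system* $\mu$ assigns to each $x^i$, $i<n$, a probability $\mu(x^i)$ that the next bit is 1. It thereby generates a measure on $\mathbb B^n$. Its *loss* $L_\mu(x)$ is minus the logarithm of the measure of $x$.

Fix a universal machine that simulates other machines with polynomial slowdown. We call $\mu$ *$(\alpha,\gamma,s)$-simple* if it is computed as follows from a description $w$ of at most $\alpha$ bits. The system has a state, which is a string of at most $s$ bits and is initially empty. Given $n$, $w$, $i$, and the current state, the machine finds within time $\gamma$ the rational forecast $\mu(x^i)$ and the two next states corresponding to $x_i=0$ and $x_i=1$. A measure is simple if a simple system generates it. This is Vovk's notion of simplicity with a bound on working memory added.

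A *forecaster $\pi$ with memory $S$* has a register of size $S$. At step $i$ it performs a measurement, depending on $i$, with finitely many outcomes in $[0,1]$. The outcome $\pi_i$ is its forecast. It then learns $x_i$ and applies a channel depending on $i$, $\pi_i$, and $x_i$. Only the register survives to the next step. Deterministic and randomized forecasters with $S$ bits of memory are special cases. Put
$$L_\pi(x)=\mathbb E\sum_{i<n}-\log\bigl(1-|\pi_i-x_i|\bigr).$$

Suppose $x$ is drawn from a measure $P$ of entropy $H(P)$. The expected sum of the Kullback–Leibler distances between the true probabilities and the forecasts is then
$$\Delta_\pi(P)=\mathbb E_P L_\pi(x)-H(P).$$

Vovk's universal algorithm loses at most $\alpha+O(\log\alpha)$ bits to any simple rival, but it consults the whole past. It can be fitted into a small memory by restarting it.

**Theorem 1.** *For all positive integers $n,\alpha,\gamma,s,S$ there is a deterministic classical forecaster $\pi$ with memory $S$ such that, for every $(\alpha,\gamma,s)$-simple $\mu$ and every $x\in\mathbb B^n$,*
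$$L_\pi(x)\le L_\mu(x)+\lceil n/S\rceil(\alpha+s+2). \tag{1}$$
*One algorithm implements all these forecasters in time polynomial in $n2^{\alpha+s}\gamma$.*

*Proof.* Cut $x$ into segments of length $S$, the last possibly shorter, and store the part of the current segment seen so far. A description together with a starting state defines a measure on the segment. If a computation is too long or its output is invalid, we use the forecast $1/2$ and keep the state. There are fewer than $2^{\alpha+s+2}$ such pairs. Forecast with the uniform mixture of their measures. One pair reproduces $\mu$ on the segment, so the mixture loses at most $\alpha+s+2$ bits more than $\mu$ there. ∎

This forecaster looks wasteful. The description of the rival never changes, and it may be far shorter than the memory. Yet the forecaster throws away what it has learned and pays for the description again in every segment. Our main result shows that, to first order, this cannot be avoided.

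**Theorem 2.** *There is a polynomial $f$ such that for every $\delta>0$ some constant $c$ has the following property. Let $n\ge c$ and $c\ell\le\alpha\le S\le n$. For every forecaster $\pi$ with memory $S$ there is an $(\alpha,f(n),c\ell)$-simple measure $P$ such that $\mathbb E_PL_\pi(x)\ge n-1$ and*
$$\Delta_\pi(P)\ge(1-\delta)\,n\bigl(1-e^{-\alpha/S}\bigr). \tag{2}$$

Thus $\pi$ gains at most one bit in total over the constant forecast $1/2$, while a simple rival gains a number of bits of order $n\alpha/S$.

Let $R$ be the infimum, over forecasters with memory $S$, of the largest value of $L_\pi(x)-L_\mu(x)$. Here $\mu$ ranges over the $(\alpha,\gamma,s)$-simple systems and $x$ over the strings with $L_\mu(x)<\infty$. Inequalities (1) and (2) give the following.

**Corollary 1.** *If $\ell\ll s\ll\alpha\ll S\ll n$ and $\gamma\ge f(n)$, then*
$$R=(1+o(1))\,\frac{n\alpha}{S},$$
*whether the forecasters are deterministic, randomized, or quantum.*

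Theorem 2 also shows how much of the past is needed for a guarantee like Vovk's. If $\ell\ll s$, $\ell\ll\alpha\ll n$, and $\gamma\ge f(n)$, then excess loss at most $C\alpha$, with $C\ge1$ constant, requires memory at least $(1-o(1))n/C$. Vovk's negative result for limited time (his Theorem 4) assumes one-way functions, whereas Theorem 2 is unconditional.

Some cases are not settled here. When $\alpha$ is a constant fraction of $S$ and the other conditions of Corollary 1 hold, the two bounds differ by a factor of up to $e/(e-1)$. We do not determine $R$ when $s$ is comparable with $\alpha$ or larger. Nor have we optimized the threshold $\log^3n$.

*Note 1.* Comparing a finite-state rival with a window of raw data, as in Theorem 1, is an old idea. See Feder, Merhav, and Gutman (1992), and, for quantum automata, Cifuentes *et al.* (2026). Sharan *et al.* (2018) determine, to within a constant factor, the window length needed to predict a hidden Markov source. Their information-theoretic lower bound concerns only predictors that use a window. Srinivas *et al.* (2022) and Peng and Rubinstein (2023) prove memory lower bounds for prediction with expert advice. There the advice of all the experts is part of the input. Here the rivals are known short programs, and the input is one bit per step.

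## 3. Guessing the Next Bit

Suppose that the forecaster guesses 1 with probability $\pi_i$. Its expected number of wrong guesses is
$$e_\pi(x)=\mathbb E\sum_{i<n}|\pi_i-x_i|.$$
Define $e_\mu(x)$ in the same way. A system is *deterministic* if all its forecasts are 0 or 1.

**Theorem 3.** *For all positive integers $n,\alpha,\gamma,s,S$ there is a classical forecaster $\pi$ with memory $S$ such that, for every $(\alpha,\gamma,s)$-simple $\mu$ and every $x\in\mathbb B^n$,*
$$e_\pi(x)\le e_\mu(x)+\lceil n/S\rceil\sqrt{S(\alpha+s+2)(\ln2)/2}.$$

*Proof.* With $N$ experts and at most $S$ rounds, exponential weighting has excess absolute loss at most $\sqrt{(S/2)\ln N}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Use it in place of the mixture in the proof of Theorem 1. The weights can be recomputed from the stored segment. ∎

**Theorem 4.** *There is a polynomial $f$ such that for every $\delta>0$ some constant $c$ has the following property. Let $n\ge c$, $\alpha\ge c\ell$, and $c\alpha\le S\le n$. For every forecaster $\pi$ with memory $S$ there are a deterministic $(\alpha,f(n),2\ell)$-simple system $\mu$ and a string $x\in\mathbb B^n$ such that*
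$$e_\pi(x)\ge e_\mu(x)+(1-\delta)\,n\sqrt{\frac{\alpha\ln2}{2S}}. \tag{3}$$

Under the conditions of Corollary 1, with the larger of the two polynomials $f$, these bounds agree to within a factor $1+o(1)$. So restarting is asymptotically optimal for both measures of quality.

## 4. Independent Observations

The same phenomenon occurs when the observations are independent and identically distributed.

**Theorem 5.** *For every $\delta>0$ some constant $c$ has the following property. Let $n\ge c$, let $\alpha,m\ge c\ell$ be integers with $\alpha m\le n$, and put $N=\lceil\alpha/\ell\rceil+1$. There is a family of at most $2^\alpha$ measures $Q_k$ on $\mathbb B^m$, samplable in polynomial time given $k$, such that:*

*(a) some deterministic test that stores $N$ observations, that is, $Nm$ bits, accepts with probability 1 under every $Q_k$ and with probability at most $2^{-\ell}$ under the uniform measure;*

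*(b) every test with memory at most $(1-\delta)Nm$ has advantage at most $n^{-2}$ between $n$ independent uniform observations and $n$ independent observations from $Q_k$, where $k$ is chosen once, uniformly at random.*

The memory needed is therefore the size of a sufficient raw sample, with leading constant 1. Finding $k$ is no easier than testing, because in our family a candidate for $k$ can be checked against one more observation. If $m=\alpha$ and $n$ is polynomial in $\alpha$, then $\Omega(\alpha^2/\log^3\alpha)$ qubits are needed.

*Note 2.* Raz (2016) proved that learning a parity of $\alpha$ bits needs $\Omega(\alpha^2)$ bits of classical memory or exponentially many observations. Garg, Raz, and Tal (2018) extended this to a wide class of problems, and Brown, Bun, and Smith (2022) proved related bounds for natural statistical models. These bounds lose constant or logarithmic factors. Liu, Raz, and Zhan (2023) showed that learning parity from subexponentially many observations needs $\Omega(\alpha^2)$ classical bits or $\Omega(\alpha)$ qubits. We are not aware of an earlier lower bound on qubits, for learning from classical observations, that is superlinear in $\alpha+m$. On the other hand, our family is built for the purpose and our bound on the number of observations is subexponential. Theorem 5 says nothing about parity.

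## 5. Bounds on the Power of Tests

We begin with the idea. The source emits $b$ random bits followed by $\ell$ check bits, and repeats. The check bits are a hash of the random bits under a short secret seed, masked by a secret pad. The seeds and pads of any $d$ blocks are independent. This costs about $d\ell$ bits of description and makes any $d$ blocks uniformly distributed. A test can profit only by keeping track of $d$ blocks at once.

Lemma 3 shows that keeping track of one block costs nearly its whole length. It has the form of an operator norm bound, which multiplies over blocks. Hence the test needs memory about $db$, and the fraction $\ell/b$ of predictable bits is about $\alpha/S$.

*Note 3.* Hashing public random bits under a secret seed is the method of bounded-storage cryptography (Maurer, 1992; Vadhan, 2004). There a single block is longer than the adversary's memory, while our blocks are much shorter. Guan, Wichs, and Zhandry (2023) study extraction from many short blocks with independent seeds. The expansion (7) below is due to Forbes and Kelley (2018), who built on Haramaty, Lee, and Viola (2018). Lemma 2 is a matrix form of the passage from extractors to samplers (Zuckerman, 1997). Ben-Aroya, Regev, and de Wolf (2008) used Schatten norms to bound quantum memory.

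We need the extractor of Trevisan (2001), with the designs of Raz, Reingold, and Vadhan (2002).

**Lemma 1** (De, Portmann, Vidick, and Renner, 2012, Sect. 5). *There is a constant $C$ with the following property. For $b\ge\ell\ge2$ and $0<\varepsilon<1/2$ there is a map $\mathrm{Ext}:\mathbb B^b\times\mathbb B^t\to\mathbb B^\ell$ with $t\le C\log^2(b/\varepsilon)\log\ell$ such that the following holds for $h=\ell+C\log(\ell/\varepsilon)$. Let $\rho_r$, $r\in\mathbb B^b$, be positive semidefinite matrices of total trace 1, and suppose that $\rho_r\le2^{-h}\tau$ for all $r$ and some density matrix $\tau$. Then, for uniform $\sigma\in\mathbb B^t$,*
$$\mathbb E_\sigma\sum_{y\in\mathbb B^\ell}\Bigl\|\sum_{r:\,\mathrm{Ext}(r,\sigma)=y}\rho_r-2^{-\ell}\sum_r\rho_r\Bigr\|_1\le2\varepsilon. \tag{4}$$

Each output bit of this extractor is a bit of a codeword for $r$, in a position determined by $\sigma$. We use a Reed–Solomon code concatenated with the Hadamard code. Then $\mathrm{Ext}$ is linear in $r$ over $GF(2)$ and computable in time polynomial in $b+\log(1/\varepsilon)$. By linearity, $\mathrm{Ext}(r,\sigma)$ can be accumulated in $\ell$ bits while $r$ is read.

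For the rest of the paper fix $0<\eta\le1/20$ and put
$$\lambda=\lceil(6/\eta)\log n\rceil,\qquad\varepsilon=2^{-\lambda}.$$
We take $b\le n$, and $n$ large in terms of $\eta$. Then $t\le\eta\ell$, $h\le2\ell$, and $\lambda<\ell$. In particular,
$$t+\ell+h+2\le4\ell. \tag{5}$$
The set $\Theta=\mathbb B^t\times\mathbb B^\ell$ carries the uniform measure. Its elements are written $\theta=(\sigma,\xi)$.

**Lemma 2.** *Let $Y(\theta)$, $\theta\in\Theta$, be Hermitian matrices of order $D$ and operator norm at most 1. Put*
$$Z(r)=\mathbb E_\sigma Y(\sigma,\mathrm{Ext}(r,\sigma))-\mathbb E_\theta Y(\theta).$$
*Counted with multiplicity over all $r\in\mathbb B^b$, at most $2^{h+1}D$ eigenvalues of the matrices $Z(r)$ exceed $2\varepsilon$ in absolute value.*

*Proof.* Let $\Pi_r$ project onto the eigenspaces of $Z(r)$ with eigenvalues greater than $2\varepsilon$, and put $J=\sum_r\operatorname{Tr}\Pi_r$. Suppose $J\ge2^hD$. Then $\rho_r=\Pi_r/J$ satisfies the conditions of Lemma 1 with $\tau=I/D$. Pairing the matrices in (4) with $Y(\sigma,y)$ gives $\sum_r\operatorname{Tr}(\rho_rZ(r))\le2\varepsilon$. By the choice of $\Pi_r$, this sum exceeds $2\varepsilon$. Hence $J<2^hD$. The same argument applies to $-Y$. ∎

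Let $\nu$ be a measure on $\mathbb B^b$ such that
$$\nu(r)\le2^{-B}\quad\text{for all }r,\qquad B\ge4\ell/\eta. \tag{6}$$
A *block* is a pair $z=(r,y)\in\mathbb B^b\times\mathbb B^\ell$. It is *ideal* if $r$ has law $\nu$ and $y$ is uniform and independent of $r$. The symbol $\mathbb E_z$ refers to ideal blocks. Put
$$u_\theta(z)=2^\ell\,\mathbf 1\{y=\mathrm{Ext}(r,\sigma)\oplus\xi\}-1 .$$
Then $1+u_\theta$ is the density, with respect to the ideal law, of the block $(r,\mathrm{Ext}(r,\sigma)\oplus\xi)$ with $r\sim\nu$. For a matrix-valued function $F$ of a block define
$$(TF)(\theta)=\mathbb E_z\,u_\theta(z)F(z).$$
Finally, let $p=B/\lambda>1$ and $1/q=1-1/p$.

**Lemma 3.** *If the values of $F$ are Hermitian matrices of order $2^S$, where $S\le2n$, then*
$$\|TF\|_{L_q}\le12n\,2^{-(1-\eta)\lambda}\|F\|_{L_q}.$$

*Proof.* By duality it suffices to prove the same bound in $L_p$ for the adjoint
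$$(T^*Y)(r,y)=\mathbb E_\sigma Y(\sigma,y\oplus\mathrm{Ext}(r,\sigma))-\mathbb E_\theta Y(\theta).$$
Let $\|Y\|_{L_p}=1$. Write $Y=\sum_{j\in\mathbb Z}Y_j$, where $Y_j(\theta)$ is the spectral part of $Y(\theta)$ whose eigenvalues have absolute value in $(2^{j-1},2^j]$.

Fix $j$ with $Y_j\ne0$. Let $V$ be the sum of the ranges of the matrices $Y_j(\theta)$ over all $\theta$. Its dimension satisfies
$$D\le2^{t+\ell}\,\mathbb E_\theta\operatorname{rank}Y_j(\theta)\le2^{t+\ell}\,2^{-(j-1)p}\|Y_j\|_{L_p}^p .$$
All values of $Y_j$ and $T^*Y_j$ preserve $V$ and vanish on its orthogonal complement.

For each fixed $y$, apply Lemma 2 on $V$ to the matrices $2^{-j}Y_j(\sigma,y\oplus\xi)$. Every eigenvalue of $2^{-j}(T^*Y_j)(r,y)$ has absolute value at most 2. All but $2^{h+1}D$ of them, over all $r$, have absolute value at most $2\varepsilon$. By (6) and the equality $\varepsilon^p=2^{-B}$,
$$\|T^*Y_j\|_{L_p}^p\le2^{jp}D\bigl((2\varepsilon)^p+2^p\,2^{h+1-B}\bigr)\le4^p\,2^{t+\ell+h+2-B}\|Y_j\|_{L_p}^p .$$
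By (5) and (6), $t+\ell+h+2\le\eta B$. Therefore
$$\|T^*Y_j\|_{L_p}\le4\cdot2^{-(1-\eta)\lambda}\|Y_j\|_{L_p}.$$

It remains to sum over $j$. Since $\|Y\|_{L_p}=1$, no eigenvalue exceeds $2^{t+\ell}$ in absolute value, so $Y_j=0$ for $j>t+\ell$. Also $\|Y_j\|_{L_p}\le\min(1,2^{j+S})$. Hence $\sum_j\|Y_j\|_{L_p}\le t+\ell+S+2\le3n$. ∎

**Lemma 4.** *Assume (6). Let $M\le n$ and $d\ge1$. Let $\theta_j=(\sigma_j,\xi_j)$, $1\le j\le M$, be random elements of $\Theta$, any $d$ or fewer of which are independent and uniform. Let $r_1,\dots,r_M\sim\nu$ be independent of each other and of the $\theta_j$. If*
$$S\le2n\qquad\text{and}\qquad S\le(1-2\eta)dB,$$
*then every test with memory $S$ has advantage at most $n^{-3d}$ between the sequence of blocks $(r_j,\mathrm{Ext}(r_j,\sigma_j)\oplus\xi_j)$ and a sequence of $M$ independent ideal blocks.*

*Proof.* Let $a(z)$ be the acceptance probability on $z=(z_1,\dots,z_M)$. Put $u_j=u_{\theta_j}(z_j)$ and $u^A=\prod_{j\in A}u_j$. The first sequence is accepted with probability $\mathbb E_\theta\mathbb E_z\,a(z)\prod_j(1+u_j)$. Expand the product, and group the sets with at least $d$ elements according to their $d$ smallest elements:
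$$\prod_{j=1}^M(1+u_j)=\sum_{|A|<d}u^A+\sum_{|A|=d}u^A\prod_{j>\max A}(1+u_j). \tag{7}$$

The empty set contributes the acceptance probability for ideal blocks. The other sets in the first sum contribute 0, because their $\theta_j$ are independent and $\mathbb E_\theta u_\theta(z)=0$ for each block $z$.

Fix $A$ with $|A|=d$ and put $i=\max A$. Let $F(z_A)$ be the state of the register after block $i$, averaged over the ideal blocks outside $A$. It is a density matrix, so $\|F\|_{L_q}\le1$.

Fix all the $\theta_j$ for the moment. The product over $j>i$ in (7) is a probability density. Running the rest of the test on blocks drawn from this density amounts to a measurement of the register, with an accepting operator $0\le W\le I$. The contribution of $A$ is thus $\operatorname{Tr}(WX)$, where
$$X=\mathbb E_z\,u^AF(z_A)=(T^{\otimes d}F)(\theta_A).$$
The operator $W$ may depend on all the $\theta_j$. However, $|\operatorname{Tr}(WX)|\le\|X\|_1$, and $X$ depends only on $\theta_A$, which is uniform on $\Theta^d$.

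Apply Lemma 3 to the $d$ variables in turn, each time freezing the others and averaging $q$th powers. Together with the inequality $\|X\|_1\le2^{S/p}\|X\|_q$, this gives
$$\mathbb E_\theta\|X\|_1\le2^{S/p}\|T^{\otimes d}F\|_{L_q}\le2^{S/p}\bigl(12n\,2^{-(1-\eta)\lambda}\bigr)^d\le\bigl(12n\,2^{-\eta\lambda}\bigr)^d .$$
The last step uses $S/p\le(1-2\eta)d\lambda$. There are at most $n^d$ sets $A$, and $2^{-\eta\lambda}\le n^{-6}$. The advantage is therefore at most $(12n^{-4})^d\le n^{-3d}$. ∎

## 6. Proofs of Theorems 2, 4, 5

In each proof $\eta$ is chosen small in terms of $\delta$, and then $c$ large in terms of $\eta$. The constants implied by $O(\cdot)$ are absolute.

Identify $\Theta$ with $GF(2^{t+\ell})$. A *key* $k$ is a polynomial of degree less than $d$ over this field. It takes $d(t+\ell)\le(1+\eta)d\ell$ bits. The values of a uniformly random key at any $d$ distinct points are independent and uniform. Unless stated otherwise, $\theta_j$ is the value of $k$ at the $j$th field element.

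The *$i$th guessing test* of a forecaster $\pi$ runs $\pi$ up to step $i$, draws a bit that equals 1 with probability $\pi_i$, and accepts if this bit equals $x_i$. It has the same memory as $\pi$. On uniform input it accepts with probability exactly $1/2$.

*Proof of Theorem 2.* Put
$$K=\lceil4/\eta\rceil,\qquad d=\Bigl\lfloor\frac{(1-2\eta)\alpha}{K\ell}\Bigr\rfloor,\qquad b=\Bigl\lceil\frac{(1+4\eta)S}{d}\Bigr\rceil .$$
For large $c$ we have $K\ell+1\le\eta\alpha$ and
$$4\ell/\eta\le b\le n,\qquad S+K\ell\le(1+\eta)S\le(1-2\eta)db,\qquad\frac{K\ell}{b}\ge(1-O(\eta))\frac\alpha S. \tag{8}$$

For a key $k$, let $G_k$ act on infinite binary sequences. It cuts its input into pieces $r_1,r_2,\dots$ of length $b$ and, for $j\le n$, inserts $\mathrm{Ext}(r_j,\sigma_j)\oplus\xi_j$ after $r_j$. Let $U$ be a sequence of independent fair bits. For $\mathbf k=(k_1,\dots,k_K)$, let $P_{\mathbf k}$ be the law of the first $n$ bits of $G_{k_K}\cdots G_{k_1}(U)$.

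We first check that $P_{\mathbf k}$ is simple. The position $i$ determines whether $x_i$ comes from $U$ or is inserted, and by which of the $K$ maps. Keep an $\ell$-bit accumulator for each map. Forecast $1/2$ for a bit of $U$. For an inserted bit, forecast its value, read from the relevant accumulator and pad. Add the contribution of each observed bit to the accumulators of the maps for which it is an input, and clear an accumulator after its last check bit.

The state has $K\ell$ bits, and the time is bounded by a fixed polynomial in $n$. The keys take at most $(1-\eta)\alpha$ bits. The program, the numerical parameters, and the field take $O(\ell)$ more. So $P_{\mathbf k}$ is $(\alpha,f(n),c\ell)$-simple.

Now let the keys be independent and uniform. Consider a test with memory $S$ that reads $n$ bits. With $k_{j+1},\dots,k_K$ fixed, its composition with $G_{k_K}\cdots G_{k_{j+1}}$ is a test with memory $S+K\ell$ that reads at most $n$ bits. By (8), Lemma 4 applies with uniform $\nu$ and $B=b$. So the composed test has advantage at most $n^{-3}$ between $G_{k_j}(U)$ and $U$. Removing the maps one at a time, innermost first, shows that the original test has advantage at most $Kn^{-3}$ between $\mathbb E_{\mathbf k}P_{\mathbf k}$ and the uniform measure.

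Hence each guessing test of $\pi$ accepts with probability at most $1/2+Kn^{-3}$ under $\mathbb E_{\mathbf k}P_{\mathbf k}$. By Jensen's inequality the expected loss at each step is at least $-\log(1/2+Kn^{-3})\ge1-3Kn^{-3}$. So some $P=P_{\mathbf k}$ satisfies $\mathbb E_PL_\pi(x)\ge n-1$.

For any $N$, at most $Nb/(b+\ell)+\ell$ of the first $N$ output bits of $G_k$ are input bits, provided $N\le n$. Applying this $K$ times gives
$$H(P)\le n(1+\ell/b)^{-K}+K\ell\le n\,e^{-(1-O(\eta))\alpha/S}+K\ell .$$
For $a,v\in[0,1]$ we have $1-e^{-av}\ge a(1-e^{-v})$ and $v\le2(1-e^{-v})$. Also $K\ell+1\le\eta n\alpha/S$. Therefore
$$\Delta_\pi(P)\ge n-1-H(P)\ge(1-O(\eta))\,n(1-e^{-\alpha/S}).$$
This proves (2). ∎

For Theorem 4 the rival's $\ell$ bits of knowledge must be spread over a whole block. A code does this, as the covering code does in Theorem 6 of Vovk (1992). We use the soft covering argument of Wyner (1975), with a code that has a short description.

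Put $b_0=\lceil\ell/\eta^2\rceil$, and let $b$ be a multiple of $b_0$. Define $\beta>0$ by
$$2(1+2\eta)\beta^2b=\ell\ln2. \tag{9}$$
Let $\nu$ be the law of $b$ independent bits, each equal to 1 with probability $1/2-\beta$.

**Lemma 5.** *If $\beta$ is small enough in terms of $\eta$, there is a map $C:\mathbb B^\ell\to\mathbb B^b$, computable in polynomial time from $O(b_0)$ bits and $b$, with the following property. For independent $r\sim\nu$ and uniform $y$, the Kullback–Leibler distance of the law of $C(y)\oplus r$ from the uniform measure is at most $2\eta^2\ell$ nats.*

*Proof.* Embed $\mathbb B^\ell$ in $GF(2^{b_0})$ and choose $a,a'$ in this field independently and uniformly. Let $C(y)$ be the string $ay+a'$ with each bit repeated $b/b_0$ times. The codewords are pairwise independent.

Put $W_v(x)=\prod_i(1+2\beta(-1)^{x_i+v_i})$. With $x=C(y)\oplus r$, the distance in question is $\mathbb E\ln\bigl(2^{-\ell}\sum_{y'}W_{C(y')}(x)\bigr)$. Average over the code, conditioning first on $y$, $C(y)$, and $r$. By Jensen's inequality the average is at most $\mathbb E\ln(X_1+X_2)$, where
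$$X_1=2^{-\ell}W_{C(y)}(x),\qquad X_2=\mathbb E_vW_v(x),$$
and $v$ is an independent random codeword.

For small $\beta$, Taylor's formula and (9) give
$$\mathbb EX_1^\eta=2^{-\eta\ell}\Bigl(\frac{(1+2\beta)^{1+\eta}+(1-2\beta)^{1+\eta}}2\Bigr)^b\le2^{-\eta\ell}e^{2\eta(1+2\eta)\beta^2b}=1 .$$
Since $\mathbb E(-1)^{r_i}=2\beta$, we also have
$$\mathbb EX_2=\Bigl(\frac{(1+4\beta^2)^{b/b_0}+(1-4\beta^2)^{b/b_0}}2\Bigr)^{b_0}\le\cosh(4\beta^2b/b_0)^{b_0}\le e^{8\beta^4b^2/b_0}\le e^{\eta^2\ell}.$$
Consequently
$$\mathbb E\ln(X_1+X_2)\le\eta^{-1}\ln\bigl(\mathbb EX_1^\eta+\mathbb EX_2^\eta\bigr)\le\eta^{-1}\ln\bigl(1+e^{\eta^3\ell}\bigr)\le2\eta^2\ell .$$
Some choice of $a,a'$ does at least as well as the average. ∎

*Proof of Theorem 4.* Let $d=\lfloor(1-2\eta)\alpha/\ell\rfloor$, and let $b$ be the least multiple of $b_0$ that is at least $(1+5\eta)S/d$. For large $c$,
$$c\ell\le b\le\eta n,\qquad b=(1+O(\eta))\frac{S\ell}\alpha,\qquad\beta=(1-O(\eta))\sqrt{\frac{\alpha\ln2}{2S}}\le c^{-1/2}.$$
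So Lemma 5 applies, and (6) holds with $B=(1-\eta)b$. Moreover $S+\ell\le(1+\eta)S\le(1-2\eta)dB$.

Choose a random key $k$ and independent $r_j\sim\nu$. Put $y_0=0^\ell$ and $y_j=\mathrm{Ext}(r_j,\sigma_j)\oplus\xi_j$. Let $x$ consist of the first $n$ bits of the concatenation of the strings $C(y_{j-1})\oplus r_j$, $j=1,2,\dots$.

The rival $\mu_k$ guesses the bits of $C(y_{j-1})$ in the $j$th string. It recovers $r_j$ bit by bit and accumulates $y_j$. It is deterministic and $(\alpha,f(n),2\ell)$-simple, and $\mathbb Ee_{\mu_k}(x)=(1/2-\beta)n$.

A guessing test of $\pi$ can be run on the blocks $(r_j,y_j)$, with $\ell$ more bits of memory to hold $y_{j-1}$. By Lemma 4, replacing these blocks by ideal ones changes $\mathbb Ee_\pi(x)$ by at most $n^{-2}$.

For ideal blocks the strings $C(y_{j-1})\oplus r_j$ are independent. At step $i$, any forecaster errs with probability at least
$$\tfrac12-\mathbb E\,\bigl|\mathbb P(x_i=1\mid x^i)-\tfrac12\bigr|.$$
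Over the first string the subtracted terms sum to $\beta b$. Over any later string, Pinsker's inequality, the chain rule, and the Cauchy–Schwarz inequality bound their sum by $\sqrt{bD/2}$, where $D\le2\eta^2\ell$ is the distance in Lemma 5. By (9) this is at most $2\eta\beta b$. There are at most $n/b$ later strings, so
$$\mathbb E\bigl[e_\pi(x)-e_{\mu_k}(x)\bigr]\ge\beta n-\beta b-2\eta\beta n-n^{-2}\ge(1-4\eta)\beta n .$$
Some pair $k,x$ therefore satisfies (3). ∎

*Proof of Theorem 5.* Put $d=\lfloor\alpha/((1+\eta)\ell)\rfloor$ and $b=m-3\ell$. An observation is a triple $(a,r,y)\in\mathbb B^{2\ell}\times\mathbb B^b\times\mathbb B^\ell$. Under $Q_k$ the strings $a$ and $r$ are independent and uniform. The first $t+\ell$ bits of $a$ name a field element, the value of $k$ at this element is $(\sigma,\xi)$, and $y=\mathrm{Ext}(r,\sigma)\oplus\xi$. There are at most $2^\alpha$ keys.

For (a), accept when some key is consistent with the first $N$ observations. Under the uniform measure this has probability at most $2^{\alpha-N\ell}\le2^{-\ell}$.

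For (b), fix the components $a$ of all $n$ observations. They have the same law in both experiments and are independent of $k$. Except with probability at most $n^22^{-\ell}$, they name distinct field elements. In that case the fixed values can be built into the test, and Lemma 4 applies with uniform $\nu$ and $B=b$. Its conditions hold because $b\ge4\ell/\eta$, $Nm\le n$, and
$$(1-2\eta)db\ge(1-O(\eta))Nm\ge(1-\delta)Nm .$$
The advantage is at most $n^{-3}+n^22^{-\ell}\le n^{-2}$. ∎
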